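# The Price of Post-Processing the Gaussian Mechanism: Convex Constraints and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to privately release a vector known to lie in a convex set is to add Gaussian noise and then denoise. We ask how much this can lose against the best $(\varepsilon,\delta)$-differentially private mechanism when both the calibration and the denoiser are optimal. We show that the largest ratio of mean squared errors, over all convex sets in $\mathbb R^d$, is $\Theta(\Lambda+(d/\Lambda)^{1/3})$, where $\Lambda=\log(e+\varepsilon/\delta)$. This holds for all $\varepsilon\le1$ and $\delta\le1/100$, with no hidden logarithms. We also determine the largest ratio at every level of accuracy. For polynomially small $\delta$, the cube-root loss persists when Gaussian noise is replaced by any other additive noise. On $L_p$ balls the loss is at most logarithmic.

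## 1 Introduction

Post-processing lets the designer of a differentially private (DP) mechanism treat privacy and accuracy separately. Balle and Wang (2018) optimized both parts for the Gaussian mechanism. They computed the smallest variance that gives $(\varepsilon,\delta)$-DP, and observed that the noisy output is exactly a sample from the Gaussian sequence model. Prior knowledge about the true answer can therefore be exploited by a minimax estimator. They remarked that optimal parts need not make an optimal whole.

We ask a quantitative question: *over all convex forms of prior knowledge, how large can the loss be?* The $L_p$ balls considered by Balle and Wang suggest a logarithmic answer. The answer is instead of order $d^{1/3}$ for fixed privacy parameters.

The first half of the argument, in Section 2, constructs sets on which the loss is large. The mechanism that wins on these sets denoises first and adds noise afterwards. It adapts an idea of Lyu and Talwar (2024) to queries about which only the sensitivity and the range are known. We also show that no other noise distribution closes the gap.

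The second half, in Section 3, shows that no convex set is worse. This requires lower bounds for arbitrary private mechanisms on an arbitrary convex set, given only that Gaussian denoising is hard there. We prove two such bounds, and together they match the constructions at every level of accuracy. Section 4 returns to $L_p$ balls and discusses earlier work.

## 2 Limitations of Denoising as Post-Processing

Let $f$ be a query with global $L_2$ sensitivity at most $\Delta$ and values in a known set $K\subset\mathbb R^d$. Throughout, $K$ is compact and convex with more than one point, $0\le\varepsilon\le1$, and $0<\delta\le1/100$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. All proofs are in Appendix A.

Balle and Wang (2018, Theorem 8) show that adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP exactly when
$$\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big)-e^\varepsilon\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big)\le\delta.\tag{1}$$
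We write $\sigma$ for the smallest solution. With the best denoiser, the risk is
$$R_G(K)=\inf_g\sup_{\theta\in K}\mathbb E\|g(\theta+\sigma Z)-\theta\|^2,\qquad Z\sim\mathcal N(0,I).$$
We call $h(K)=R_G(K)/\sigma^2\in(0,d]$ the *effective dimension* of $K$.

A mechanism $M:K\to\mathbb R^d$ is *private* if
$$\Pr[M(\theta)\in E]\le e^\varepsilon\Pr[M(\theta')\in E]+\delta$$
for all events $E$ and all $\theta,\theta'\in K$ with $\|\theta-\theta'\|\le\Delta$. Our benchmark is
$$R_*(K)=\inf_{M\text{ private}}\ \sup_{\theta\in K}\mathbb E\|M(\theta)-\theta\|^2.$$
If $M$ is private, then $M\circ f$ is $(\varepsilon,\delta)$-DP for every $f$ as above. Conversely, the identity on $K$ is one such query. So $R_*(K)$ is the risk of the best DP algorithm on the hardest query consistent with the public information $(K,\Delta)$.

The *price of post-processing* is $R_G(K)/R_*(K)\ge1$. Some condition such as convexity is needed, since two distant points can be released without error.

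The scales of the problem are set by
$$\Lambda=\log(e+\varepsilon/\delta),\qquad \sigma_1=\frac{4\Delta\sqrt\Lambda}{\varepsilon+\delta},\qquad \rho_L=\frac{\sigma L}{1600\sqrt\Lambda}.$$

**Lemma 1.** *(a) Gaussian noise with standard deviation $\sigma_1$ gives $(\varepsilon,\delta/2)$-DP, and $\sigma\le\sigma_1\lesssim\sigma$.*

*(b) Let $M$ be private on a convex set and let $1\le L\le\Lambda$. If $\|\theta-\theta'\|\le\rho_L$, then for every event $E$,*
$$\Pr[M(\theta)\in E]\le e^L\Pr[M(\theta')\in E]+\min\{1/100,\ e^{-\Lambda/2}\}.$$

### 2.1 Limitations in Low Effective Dimension

When the effective dimension is below $\Lambda$, Laplace-type noise can beat Gaussian noise. This effect is well known, and we record its size for later comparison.

**Theorem 2.** *For every $0<h\le\min\{d,\Lambda\}$ there is a set $K$ with $h(K)\asymp h$ and*
$$R_G(K)/R_*(K)\gtrsim1+\min\{h\Lambda,\ \Lambda/h\}.$$

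### 2.2 Limitations in High Effective Dimension

A denoiser must threshold at a level that grows with the number of coordinates, because it cannot tell which of them are pure noise. The curator can tell, and may use this knowledge to a limited extent.

Put $\lambda=6\sigma_1\sqrt\Lambda$ and $a(t)=\min\{\pi|t|/\lambda,\pi/2\}$. Given $v\in\mathbb R^N$, draw $\hat v\sim\mathcal N(v,\sigma_1^2I)$ and independent coins $b_i\sim\mathrm{Bernoulli}(\sin^2a(v_i))$. Define
$$T(v)_i=b_i\,\mathrm{sign}(\hat v_i)\max\{0,|\hat v_i|-\lambda\}.$$

**Lemma 3.** *The mechanism $T$ is private on $\mathbb R^N$. The support of $T(v)$ is contained in that of $v$, and*
$$\mathbb E\|T(v)-v\|^2\lesssim\sum_i\min\{v_i^2,\ \sigma^2\Lambda\}.$$

This bound does not involve $N$, so we can take $N$ exponentially large and compress $\mathbb R^N$ into $\mathbb R^d$. Suppose $A\in\mathbb R^{d\times N}$ has the restricted isometry property
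$$\tfrac12\|w\|^2\le\|Aw\|^2\le2\|w\|^2\quad\text{for all $2s$-sparse }w.\tag{2}$$
Let $K_{A,B}=\{Aw:\|w\|_1\le B\}$. A point of this polytope has many coefficient vectors, and we need to choose one that is sparse and has low sensitivity. The Lasso does both.

> **Algorithm 1: Lasso, then perturb**
>
> **Public inputs:** $f,\Delta,\varepsilon,\delta,A,B,s$
>
> **Private input:** $x$
>
> 1. Compute $w=\arg\min_u\ \frac12\|f(x)-Au\|^2+\frac{5B}{s}\|u\|_1$.
> 2. Return $2A\,T(w/2)$.

**Theorem 4.** *If $A$ satisfies (2), then Algorithm 1, as a function of $f(x)$, is private on $K_{A,B}$. Its risk is $\lesssim B^2/s+s\sigma^2\Lambda$.*

Take $N\approx e^h$ and $B=\sigma\sqrt h$. Gaussian denoising then has risk of order $B^2$, while a random matrix satisfies (2) for $s$ up to order $d/h$. Optimizing over $s$ gives the following.

**Theorem 5.** *For every $\Lambda\le h\le d$ there is a set $K$ with $h(K)\asymp h$ and*
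$$R_G(K)/R_*(K)\gtrsim\min\{\sqrt{h/\Lambda},\ d/h\}.$$

### 2.3 Limitations of Other Perturbations

One might hope to close this gap with bounded noise, or with correlated noise adapted to $K$. The next result rules out every such choice.

**Theorem 6.** *Suppose $\delta\le\varepsilon/(20d)^2$. There is a set $K\subset\mathbb R^d$ with the following property. Let $Z$ have any fixed distribution for which $\theta\mapsto\theta+Z$ is private on $K$. Then every denoiser $g$ satisfies*
$$\sup_{\theta\in K}\mathbb E\|g(\theta+Z)-\theta\|^2\gtrsim(d/\Lambda)^{1/3}R_*(K).$$

The proof shows that private additive noise reveals little about the endpoint of a random walk. A Fourier estimate then transfers this fact, for all noise distributions at once, to a fixed finite sample of endpoints.

## 3 The Price of Post-Processing

We now bound $R_*(K)$ from below in terms of $h=h(K)$. Call a random vector $W$ *$v$-subgaussian* if $\mathbb Ee^{\langle u,W\rangle}\le e^{v^2\|u\|^2/2}$ for all $u$. Both of our bounds use a tracing argument: a private output cannot be strongly aligned with a vector that is independent of some nearby input.

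**Lemma 7.** *Let $\theta,\theta'$ be random points of $K$, and let $W$ be $v$-subgaussian and independent of $\theta'$. Let $Y=M(\theta)$, where $M$ is private and uses fresh randomness. For $1\le L\le\Lambda$,*
$$\Pr\big[\|\theta-\theta'\|\le\rho_L\ \text{ and }\ \langle Y,W\rangle>4v\sqrt L\,\|Y\|\big]\le1/50.$$

Tracing arguments usually start from a convenient distribution, such as a product distribution on a cube. Here we have to extract one from the hardness of denoising.

**Lemma 8.** *There are absolute constants $c_0,C>0$ such that the following holds if $h\ge C$. Some translate of $K$ supports a centred $4\sigma$-subgaussian vector $X$ with*
$$\|X\|\le\sigma\sqrt h\quad\text{and}\quad\Pr[\|X\|\ge c_0\sigma\sqrt h]\ge0.9.$$

Tracing one summand in a scaled sum of independent copies of $X$ gives a bound that does not depend on $d$.

**Lemma 9.** *There is a prior on $K$ under which every private mechanism has average risk*
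$$\gtrsim\sigma^2\min\{h,1/\Lambda\}\ \text{ if }h\le1,\qquad\gtrsim\sigma^2\min\{h^2/\Lambda,\sqrt{h\Lambda}\}\ \text{ if }h\ge1.$$

This alone allows a price of order $\sqrt d$. For large $h$ we use a different prior, the projection of a Gaussian vector onto $K$. The degrees of freedom of the projection control both its correlation with that vector and how far it moves when the vector is partly resampled.

**Lemma 10.** *If $h\ge800^2\Lambda$, then $R_*(K)\gtrsim\sigma^2h^2/d$.*

These two bounds match the examples of Section 2, which gives the main result.

**Theorem 11 (Price of Post-Processing).** *Let*
$$\psi(h)=1+\min\{h\Lambda,\ \Lambda/h\}+\min\{\sqrt{h/\Lambda},\ d/h\}.$$
*Every compact convex $K\subset\mathbb R^d$ with more than one point satisfies $R_G(K)\lesssim\psi(h(K))\,R_*(K)$. For every $h\in(0,d]$, some such $K$ has $h(K)\asymp h$ and $R_G(K)\asymp\psi(h)\,R_*(K)$. In particular,*
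$$\sup_K\frac{R_G(K)}{R_*(K)}\asymp\Lambda+\Big(\frac d\Lambda\Big)^{1/3}.$$

Thus the denoised Gaussian mechanism is optimal up to a constant on *every* convex set of effective dimension $\asymp d$, provided $d\ge\Lambda$. The same is true at effective dimension $\asymp\Lambda$. Between these two scales the price peaks at $h\asymp d^{2/3}\Lambda^{1/3}$.

## 4 Denoising on $L_p$ Balls

On the balls $\mathcal B(p,B)=\{\theta:\|\theta\|_p\le B\}$, post-processing does much better than in the worst case. Theorem 11 already bounds the price by $O(\Lambda)$ when $h\le\Lambda$, and the next result covers the remaining range.

**Theorem 12.** *Let $1\le p<\infty$ and $K=\mathcal B(p,B)$. If $h(K)\ge\Lambda$, then*
$$R_G(K)/R_*(K)\lesssim1+\big(\log(ed)/\Lambda\big)^{\max\{0,\,1-p/2\}}.$$

In this range the price is therefore constant once $\delta\le\varepsilon/d$. The exponent is sharp for $p\le2$. Indeed, Lemma 3 gives $R_*\lesssim B^p(\sigma^2\Lambda)^{1-p/2}$, while $R_G\asymp B^2$ at $B=\sigma\sqrt{\log(ed)}$.

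**Related work.** The closest work is by Lyu and Talwar (2024). For random linear queries, they show that a sparse histogram of the records beats the projection mechanism at low accuracy, and they prove matching lower bounds. A polynomial gap in their setting can be read off from these results, and our use of sparse coefficients in a random dictionary follows them. Their algorithm reads the coefficients from the records. Algorithm 1 sees only $f(x)$ and is private against every perturbation of length $\Delta$. Theorem 11 bounds the gap for all convex sets, and Theorem 6 covers all additive noises and all denoisers. We know of no earlier version of either theorem.

For general linear queries, Nikolov, Talwar and Zhang (2013) show that correlated Gaussian noise followed by projection is optimal up to factors polylogarithmic in $d$ and the universe size. Kattis and Nikolov (2017) derive lower bounds from Gaussian width. Błasiok et al. (2019) obtain instance optimality at constant error under concentrated DP. Without constraints, Wei, Bienstock and Polychroniadou (2026) prove that Gaussian noise is asymptotically optimal among additive noises for small $\delta$.

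Several of our tools are borrowed. Thresholds independent of the domain size are standard in partition selection (Korolova et al., 2009; Gopi et al., 2020; Harrison and Manurangsi, 2026), and Lemma 3 is a variant suited to squared error. Lemma 7 follows the fingerprinting method (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015), with group privacy used as by Steinke and Ullman (2016). Degrees of freedom of convex projections were studied by Meyer and Woodroofe (2000). The Fourier step in Theorem 6 is the argument behind the expansion of random abelian Cayley graphs (Alon and Roichman, 1994).

## 5 Conclusion and Discussion

Optimal calibration followed by optimal denoising can lose a factor of order $\Lambda+(d/\Lambda)^{1/3}$ on a convex set, and never more. For small $\delta$, the polynomial term comes from adding noise to $f(x)$ before using the constraint, whatever the distribution of the noise.

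Three questions remain. First, Theorem 11 gives the worst price at each effective dimension, but no formula for $R_*(K)$ on an individual set. Second, the extremal polytopes have $\exp(\Theta(d^{2/3}\Lambda^{1/3}))$ vertices, and we do not know whether an efficient mechanism can achieve the full gap. Third, our benchmark is the hardest query with a given range and sensitivity. A particular query may admit better algorithms still.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*, 2018.
- L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 2001.
- J. Błasiok, M. Bun, A. Nikolov and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
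- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi and S. Yekhanin. Differentially private set union. *ICML*, 2020.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- C. Harrison and P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.
- A. Kattis and A. Nikolov. Lower bounds for differential privacy from Gaussian width. *SoCG*, 2017.
- A. Korolova, K. Kenthapadi, N. Mishra and A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.
- X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
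- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329, 2022.
- A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

## A Proofs

Besides (1) and textbook inequalities, we use four published results.

**(F1)** A $k$-dimensional Euclidean ball of radius $r$ has $R_G\asymp\min\{r^2,k\sigma^2\}$ (Donoho, Liu and MacGibbon, 1990).

**(F2)** Let $\sqrt d\,A$ have independent, centred, $1$-subgaussian entries of variance one, and let $N\ge2s$. If $d\ge Cs\log N$ for a large absolute constant $C$, then (2) holds with probability at least $3/4$ (Foucart and Rauhut, 2013, Theorem 9.2).

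**(F3)** Let $\mathcal M(r)$ be the largest size of an $(r/C_0)$-separated subset of $K$ contained in a ball of radius $r$ centred in $K$, where $C_0$ is a large absolute constant. Then $R_G(K)\lesssim\sup\{r^2:r^2/\sigma^2\le\log\mathcal M(r)\}$ (Neykov, 2022, Theorem 2.11).

**(F4)** Let $\theta^*_1\ge\dots\ge\theta^*_d$ be the sorted magnitudes of the coordinates of $\theta$. There is a denoiser whose risk at every $\theta$ is
$$\lesssim\sigma^2+\min_{0\le s\le d}\Big\{\sum_{i>s}(\theta_i^*)^2+\sigma^2s\log(ed/s)\Big\}$$
(Birgé and Massart, 2001).

### A.1 Proofs from Section 2

**Proof of Lemma 1.** Write the left side of (1) as $b(\mu)$, where $\mu=\Delta/\sigma$. Then $b(0+)=0$ and
$$b'(\mu)=\Phi'(\mu/2-\varepsilon/\mu)\le e^{-\varepsilon^2/2\mu^2},$$
so $b(\mu)\le\mu e^{-\varepsilon^2/2\mu^2}$. Take $\mu=\Delta/\sigma_1$. If $\varepsilon\le\delta$, then $b(\mu)\le\mu\le\delta/2$. Otherwise $\mu\le\varepsilon/(2\sqrt\Lambda)$, and $b(\mu)\le\varepsilon e^{-2\Lambda}/2\le\delta/2$. This proves the privacy claim in (a), and hence $\sigma\le\sigma_1$.

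For (b), let $k=\max\{1,\lfloor L/(200(\varepsilon+\delta))\rfloor\}$. Then $k\varepsilon\le L$ and
$$k\Delta\ge\sigma_1L/(1600\sqrt\Lambda)\ge\rho_L.$$
Applying privacy $k$ times along a segment of length at most $k\Delta$ gives the factor $e^L$ and an additive term at most $k\delta e^{(k-1)\varepsilon}$. Note that $\delta\le(\varepsilon+\delta)e^{1-\Lambda}$. If $k=1$, the additive term is $\delta\le1/100$, and $\delta^2\le\delta/100\le e^{-\Lambda}$. If $k>1$, it is at most
$$\frac{\Lambda}{200}e^{1-\Lambda+\Lambda/200}\le\frac{e^{-\Lambda/2}}{99}.$$
This proves (b).

Finally, apply the same inequality with $L=\Lambda$ to the Gaussian mechanism on $\mathbb R$, with $\theta=r:=\sigma_1\sqrt\Lambda/1600$, $\theta'=0$ and $E=[r,\infty)$. It gives $0.49\le e^{\Lambda-r^2/2\sigma^2}$, so $\sigma_1\le3200\sigma$. ∎

**Proof of Theorem 2.** Let $K$ be a ball of radius $\sigma\sqrt h$ in a subspace of dimension $k=\lceil h\rceil$. By (F1), $h(K)\asymp h$. If $\varepsilon<\delta$, then $\Lambda<2$ and the claim follows from $R_G\ge R_*$.

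Otherwise, add noise in the subspace with density proportional to $e^{-\varepsilon\|z\|/\Delta}$ (Hardt and Talwar, 2010). This is private, and its risk is $k(k+1)\Delta^2/\varepsilon^2\lesssim k^2\sigma^2/\Lambda$. The price is therefore $\gtrsim h\Lambda/k^2\asymp\min\{h\Lambda,\Lambda/h\}$. ∎

**Proof of Lemma 3.** Let $T(v;u)$ be the mechanism that centres the Gaussian at $v$ but draws its coins using $u$. Fix $\|v-v'\|\le\Delta$ and put $t_i=a(v_i)-a(v_i')$, so that $\|t\|\le\pi\Delta/\lambda$.

Given $\hat v$, only the coins in $S=\{i:|\hat v_i|>\lambda\}$ affect the output. The two laws of these coins have Hellinger affinity $\prod_{i\in S}\cos t_i$. Their total variation distance is thus at most
$$\Big(1-\prod_{i\in S}\cos^2t_i\Big)^{1/2}\le\Big(\sum_{i\in S}t_i^2\Big)^{1/2}.$$
If $t_i\ne0$, then $|v_i|\le\lambda/2+\Delta$. Since $\Delta\le\sigma_1$, we have $\lambda/2-\Delta\ge2\sigma_1\sqrt\Lambda$, and so $\Pr[i\in S]\le e^{-2\Lambda}$. By Jensen's inequality,
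$$\mathrm{TV}\big(T(v;v),T(v;v')\big)\le e^{-\Lambda}\frac{\pi\Delta}{\lambda}=\frac{\pi(\varepsilon+\delta)e^{-\Lambda}}{24\Lambda}\le\frac\delta2.$$
The outputs $T(v;v')$ and $T(v';v')$ apply the same post-processing to a Gaussian mechanism at neighbouring inputs. Lemma 1(a) therefore gives
$$\Pr[T(v)\in E]\le\Pr[T(v;v')\in E]+\delta/2\le e^\varepsilon\Pr[T(v')\in E]+\delta.$$

If $v_i=0$ then $b_i=0$, which proves the claim about supports. Soft-thresholding has mean squared error at most $2\lambda^2+2\sigma_1^2\le4\lambda^2$ in each coordinate. This bounds the error of $T$ when $|v_i|\ge\lambda/2$, since then $b_i=1$. For the other coordinates the error is at most $v_i^2+(\pi v_i/\lambda)^2\cdot4\lambda^2\lesssim v_i^2$. We conclude using $\lambda^2\asymp\sigma^2\Lambda$. ∎

**Proof of Theorem 4.** Put $\kappa=5B/s$. Let $w$ be any minimizer at $\theta\in K_{A,B}$, with residual $r=\theta-Aw$. Comparing with an exact representation of $\theta$ gives $\|r\|^2\le2\kappa B$.

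The optimality condition is $A^\top r\in\kappa\,\partial\|w\|_1$. If the support of $w$ contained a set $S$ of size $s$, then (2) would give
$$s\kappa^2=\|A_S^\top r\|^2\le2\|r\|^2\le4\kappa B,$$
which contradicts the choice of $\kappa$. So $w$ is $s$-sparse.

Let $w',r'$ correspond to $\theta'\in K_{A,B}$. Monotonicity of the subdifferential gives $\langle r-r',A(w-w')\rangle\ge0$, and hence $\|A(w-w')\|\le\|\theta-\theta'\|$. By (2), $\|w-w'\|\le\sqrt2\|\theta-\theta'\|$. The minimizer is therefore unique, and $w/2$ has sensitivity at most $\Delta$. Privacy follows from Lemma 3.

The vector $2T(w/2)-w$ is $s$-sparse. By (2) and Lemma 3, the risk is at most
$$2\|r\|^2+4\,\mathbb E\|2T(w/2)-w\|^2\lesssim B^2/s+s\sigma^2\Lambda.\qquad∎$$

**Proof of Theorem 5.** Let $s=\lfloor c\min\{\sqrt{h/\Lambda},d/h\}\rfloor$ for a small absolute constant $c$. If $s=0$, a ball of radius $\sigma\sqrt h$ suffices. Otherwise take $N=\lceil e^h\rceil$ and $B=\sigma\sqrt h$. Choose $A$ satisfying (2) by (F2), and let $K=K_{A,B}$.

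The zero estimator gives $R_G(K)\le2B^2$. The $N$ points $BAe_i/8$ have pairwise distances in $[B/8,B/4]$, so the corresponding Gaussians have pairwise KL divergences at most $h/32$. By Fano's inequality, any rule that identifies a uniformly chosen point errs with probability at least $1-1/32-(\log2)/h\ge1/4$. Hence $R_G(K)\asymp B^2$.

Since $s^2\Lambda\le h$, Theorem 4 gives $R_*(K)\lesssim B^2/s$. ∎

**Proof of Theorem 6.** We may assume that $d/\Lambda$ exceeds a large constant, since $g(\theta+Z)$ is itself private. The hypothesis gives $e^{-\Lambda/2}\le1/(20d)$. For a small absolute constant $c$, set
$$m=\lfloor(d/\Lambda)^{2/3}\rfloor,\quad s=\lfloor c(d/\Lambda)^{1/3}\rfloor,\quad\Gamma=e^{2m\Lambda},\quad N=\lceil\Gamma^4\rceil,\quad\alpha=\frac{\rho_\Lambda}{2\sqrt d}.$$

*Step 1: the set.* Let $\gamma$ be the law on $\mathbb Z^d$ of $\xi_1+\dots+\xi_m$, where the $\xi_j$ are independent and uniform on $\{\pm1\}^d$. Draw $S_1,\dots,S_N$ independently from $\gamma$, and let $\nu$ be their empirical distribution. By (F2), the matrix $A$ with columns $S_i/\sqrt{md}$ satisfies (2) with probability at least $3/4$.

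With probability at least $3/4$, the characteristic functions also satisfy
$$\sup_{\omega\in[0,2\pi]^d}|\hat\nu(\omega)-\hat\gamma(\omega)|\le1/\Gamma.\tag{3}$$
Indeed, the difference is $2md$-Lipschitz in the $L_\infty$ norm. It is thus enough to bound it by $1/(2\Gamma)$ on a grid of at most $(26md\Gamma)^d$ points. By Hoeffding's inequality each point fails with probability at most $4e^{-\Gamma^2/16}$. A union bound applies because $m\le d$ and $\Gamma\ge(20d)^4$.

Fix a sample with both properties, and let $B=\alpha\sqrt{md}\asymp\sigma\sqrt{m\Lambda}$. Let $K$ be the set of points within distance $\Delta$ of $K_{A,B}$. Projection onto $K_{A,B}$ is a contraction. Following it by Algorithm 1 gives
$$R_*(K)\lesssim\Delta^2+B^2/s+s\sigma^2\Lambda\lesssim B^2/s.$$
The points $\alpha S_i$ lie in $K$ and are $B$-separated by (2). We show that no rule recovers a uniform index $i$ from $\alpha S_i+Z$ with probability above $1/2$. This forces a risk of at least $B^2/8$ and proves the theorem.

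*Step 2: the random walk.* Since $K$ contains a ball of radius $\Delta$, translation invariance shows that $\theta\mapsto\theta+Z$ is private on all of $\mathbb R^d$. Write $Z=\alpha J_0+U$ with $J_0\in\mathbb Z^d$ and $U\in[0,\alpha)^d$. Put $J_j=J_{j-1}+\xi_j$ with fresh steps $\xi_j$, and let $q_{u,j}$ be the mass function of $J_j$ given $U=u$.

For fixed $\xi\in\{\pm1\}^d$, the pair $(U,J_{j-1}+\xi)$ is obtained from $Z+\alpha\xi$ by a post-processing that does not depend on $\xi$. Any two of the shifts $\alpha\xi$ are within distance $\rho_\Lambda$. Applying Lemma 1(b) and averaging over the second shift gives
$$\Pr[(U,J_{j-1}+\xi)\in E]\le e^\Lambda\Pr[(U,J_j)\in E]+e^{-\Lambda/2}.$$
Take $E=\{(u,y):q_{u,j-1}(y-\xi)>e^{2\Lambda}q_{u,j}(y)\}$, for which the probability on the right is at most $e^{-2\Lambda}$. Averaging over $\xi$ and taking a union bound over $j\le m$ yields
$$\Pr[q_{U,0}(J_0)\le\Gamma q_{U,m}(J_m)]\ge1-2me^{-\Lambda/2}\ge0.9.\tag{4}$$

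*Step 3: transfer to the sample.* For a distribution $\mu$ on $\mathbb Z^d$, define
$$Q(\mu)=\mathbb E_U\sum_{z,y}\mu(y-z)\min\{q_{U,0}(z),\ \Gamma q_{U,m}(y)\}.$$
By (4), $Q(\gamma)\ge0.9$.

Let $E_t=\{z:q_{U,0}(z)>t\}$ and $F_t=\{y:\Gamma q_{U,m}(y)>t\}$. The minimum above equals $\int_0^\infty\mathbf 1_{E_t}(z)\mathbf 1_{F_t}(y)\,dt$. Moreover, $\int_0^\infty|E_t|\,dt=1$ and $\int_0^\infty|F_t|\,dt=\Gamma$. Plancherel's identity, (3) and Cauchy–Schwarz give
$$|Q(\nu)-Q(\gamma)|\le\Gamma^{-1}\,\mathbb E_U\int_0^\infty\sqrt{|E_t||F_t|}\,dt\le\Gamma^{-1/2}.$$

Observing $\alpha S_i+Z$ is equivalent to observing $(U,S_i+J_0)$. The best probability of recovering $i$ is therefore
$$\begin{aligned}\frac1N\mathbb E_U\sum_y\max_iq_{U,0}(y-S_i)&\le\frac1N\mathbb E_U\sum_y\Big[\Gamma q_{U,m}(y)+\sum_i\big(q_{U,0}(y-S_i)-\Gamma q_{U,m}(y)\big)_+\Big]\\&=\frac\Gamma N+1-Q(\nu)\\&\le\Gamma^{-3}+0.1+\Gamma^{-1/2}<\frac12.\qquad∎\end{aligned}$$

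### A.2 Proofs from Section 3

**Proof of Lemma 7.** Condition on $(\theta,\theta',W)$ and apply Lemma 1(b) to the event $E_W=\{y:\langle y,W\rangle>4v\sqrt L\|y\|\}$. The probability in question is at most $e^L\Pr[M(\theta')\in E_W]+1/100$. Since $M(\theta')$ is independent of $W$, the Chernoff bound gives $\Pr[M(\theta')\in E_W]\le e^{-8L}$. ∎

**Proof of Lemma 8.** By (F3), there are $r\gtrsim\sigma\sqrt h$ and an $(r/C_0)$-separated set $S\subset K$ with $\log|S|\ge r^2/\sigma^2$, contained in a ball of radius $r$ centred in $K$. Move the centre to the origin. By convexity we can shrink $S$ and $r$ together, so we may assume $r=c_1\sigma\sqrt h$ for an absolute constant $c_1\le1/2$.

For a distribution $\mu$ on $S$, write $H(\mu)$ for its entropy and $\bar\mu$ for its mean. Put $\kappa=1/(20\sigma^2)$, and let $\nu$ maximize $H(\mu)+\kappa\|\bar\mu\|^2$. Comparison with the uniform distribution gives
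$$H(\nu)\ge\log|S|-\kappa r^2\ge0.95\log|S|.\tag{5}$$

Let $F(\mu)=H(\mu)+2\kappa\langle\bar\nu,\bar\mu\rangle$. After expanding the square, the optimality of $\nu$ reads
$$F(\nu)-F(\mu)\ge\kappa\|\bar\mu-\bar\nu\|^2\quad\text{for all }\mu.$$
In particular $\nu$ maximizes $F$, so $\nu(x)\propto e^{2\kappa\langle\bar\nu,x\rangle}$. It follows that the left side equals $\mathrm{KL}(\mu\|\nu)$.

Let $X$ be a sample from $\nu$ minus $\bar\nu$. The Gibbs variational formula gives
$$\log\mathbb Ee^{\langle u,X\rangle}=\max_\mu\{\langle u,\bar\mu-\bar\nu\rangle-\mathrm{KL}(\mu\|\nu)\}\le\frac{\|u\|^2}{4\kappa}=5\sigma^2\|u\|^2.$$
Thus $X$ is $4\sigma$-subgaussian. It lies in $K-\bar\nu$, and $\|X\|\le2r\le\sigma\sqrt h$.

At most one point of $S$ is at distance less than $r/(2C_0)$ from $\bar\nu$. If this point has mass $q$, then $H(\nu)\le\log2+(1-q)\log|S|$. By (5), $q\le0.1$ once $h$ exceeds an absolute constant. ∎

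**Proof of Lemma 9.** *Two points.* We have $\mathrm{diam}(K)^2\ge R_G(K)=\sigma^2h$. So $K$ contains two points at distance $u=\min\{\sigma\sqrt h,\rho_1\}$. Suppose their average risk is below $u^2/80$. Then at each point the error is less than $u/2$ with probability at least $0.9$. Lemma 1(b) with $L=1$ gives $0.9\le0.1e+0.01$, which is false.

The average risk is therefore $\gtrsim\sigma^2\min\{h,1/\Lambda\}$. This proves the lemma when $h$ is bounded by an absolute constant.

*Sums.* Let $c>0$ be a small absolute constant. Suppose that $L\in[1,\Lambda]$ and the integer $m\ge1$ satisfy
$$mL\le c\min\{h,\sqrt{h\Lambda}\},\qquad m^2\le h.\tag{6}$$
We construct a prior with average risk $\gtrsim m\rho_L^2$.

Since $h\ge1/c$, Lemma 8 applies. Translate $K$ as in that lemma, so that $0=\mathbb EX\in K$. Put $r=\sigma\sqrt h$ and $\alpha=\rho_L/r$. By (6), $\alpha m\le1$. Take independent copies $X_1,\dots,X_m$ of $X$ and an independent uniform index $J$, and set
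$$\theta=\alpha\sum_jX_j,\qquad W=X_J,\qquad\theta'=\theta-\alpha W.$$
Then $\theta,\theta'\in K$ and $\|\theta-\theta'\|\le\rho_L$. Also, $W$ is independent of $\theta'$.

Suppose that $Y=M(\theta)$ satisfies $\mathbb E\|Y-\theta\|^2\le c\,m\rho_L^2=c\,m\alpha^2r^2$. Decompose
$$\langle Y,W\rangle=\alpha\|W\|^2+\langle\theta',W\rangle+\langle Y-\theta,W\rangle.$$
The covariance of $W$ is at most $16\sigma^2I$, and $\mathbb E\|\theta'\|^2\le m\alpha^2r^2$. Hence
$$\mathbb E|\langle\theta',W\rangle|\le4\sigma\alpha r\sqrt m\le4\sqrt c\,\alpha r^2.$$

Let $G$ be the Gram matrix of the $X_j$. Its diagonal entries are at most $r^2$, and its other entries have second moment at most $16\sigma^2r^2$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\|G\|_{\rm op}\le r^2+4m\sigma r\le5r^2$. Averaging over $J$ and using Cauchy–Schwarz,
$$\mathbb E|\langle Y-\theta,W\rangle|\le m^{-1/2}\,\mathbb E\big[\|Y-\theta\|\,\|G\|_{\rm op}^{1/2}\big]\le\sqrt{5c}\,\alpha r^2.$$
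Finally, $\mathbb E\|Y\|\le2\alpha r\sqrt m$.

For small $c$, Lemma 8 and Markov's inequality now show that, with probability at least $0.7$,
$$\langle Y,W\rangle\ge c_0^2\alpha r^2/2\quad\text{and}\quad\|Y\|\le20\alpha r\sqrt m.$$
On this event, $16\sigma\sqrt L\|Y\|\le320\sqrt c\,\alpha r^2<\langle Y,W\rangle$ for small $c$. This contradicts Lemma 7, so the average risk exceeds $c\,m\rho_L^2\asymp\sigma^2mL^2/\Lambda$.

*Choice of parameters.* If $1\le c^2h\le\Lambda$, take $m=1$ and $L=c^2h$. This gives the bound $\sigma^2h^2/\Lambda$. If $c^2h>\Lambda$, take $L=\Lambda$ and $m=\lfloor c\sqrt{h/\Lambda}\rfloor$. This gives the bound $\sigma^2\sqrt{h\Lambda}$. Both choices satisfy (6). ∎

**Proof of Lemma 10.** *The prior.* Let $\tau=\eta\sigma$ for a small absolute constant $\eta$. By convexity, $K$ contains a translate of $\eta K$. Its minimax risk at noise level $\tau$ is therefore at least $\eta^2R_G(K)=\tau^2h$. By compactness, the estimator that projects onto $K$ has risk at least $\tau^2h$ at some point of $K$. Move that point to the origin.

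Let $p$ be the projection onto $K/\tau$, and let $Z\sim\mathcal N(0,I)$. Then $\mathbb E\|p(Z)\|^2\ge h$. The map $p$ is $1$-Lipschitz and is the gradient of the convex function
$$\Psi(z)=\max_{x\in K/\tau}\{\langle x,z\rangle-\|x\|^2/2\}=\langle p(z),z\rangle-\|p(z)\|^2/2.$$
Hence its Jacobian is almost everywhere symmetric, with eigenvalues in $[0,1]$. Using Stein's identity, define
$$D=\mathbb E\,\mathrm{tr}\,\nabla p(Z)=\mathbb E\langle p(Z),Z\rangle.$$
Since $0\in K$, we have $\|p(z)\|^2\le\langle p(z),z\rangle$. Consequently,
$$h\le\mathbb E\|p(Z)\|^2\le D\le d,\qquad\mathbb E\|\nabla p(Z)\|_F^2\le D,\qquad\mathbb E\Psi(Z)\ge D/2.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}\,\Psi(Z)\le D$. By Chebyshev's inequality, $\langle p(Z),Z\rangle\ge\Psi(Z)\ge D/4$ with probability at least $1-16/D\ge0.9$.

*Accuracy implies alignment.* Let $\theta=\tau p(Z)$ and $y=M(\theta)/\tau$. Suppose that $\mathbb E\|y-p(Z)\|^2\le D^2/(6400d)$. Then
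$$\mathbb E|\langle y-p(Z),Z\rangle|\le D/80\quad\text{and}\quad\mathbb E\|y\|\le2\sqrt D.$$
By Markov's inequality, with probability at least $0.7$,
$$\langle y,Z\rangle\ge D/8\quad\text{and}\quad\|y\|\le20\sqrt D.\tag{7}$$

*Tracing.* Put $t=800\sqrt{\Lambda/D}\le1$. Let $V\sim\mathcal N(0,I)$ be independent of $(Z,y)$, and set
$$W=tZ+\sqrt{1-t^2}\,V,\qquad Z'=\sqrt{1-t^2}\,Z-tV,\qquad\theta'=\tau p(Z').$$
Then $W$ is standard Gaussian and independent of $\theta'$. Given $(Z,y)$, we have $\langle y,V\rangle\ge0$ with probability at least $1/2$. By (7), with probability at least $0.35$,
$$\langle y,W\rangle\ge tD/8=100\sqrt{\Lambda D}>4\sqrt\Lambda\,\|y\|.$$

The vectors $Z$ and $Z'$ have correlation $\varrho=\sqrt{1-t^2}$. Expanding $p$ in Hermite polynomials and using $1-\varrho^k\le k(1-\varrho)$ gives
$$\mathbb E\|\theta-\theta'\|^2\le2\tau^2(1-\varrho)\,\mathbb E\|\nabla p(Z)\|_F^2\le2\tau^2t^2D=2\cdot800^2\eta^2\sigma^2\Lambda.$$
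For small $\eta$ this is at most $\rho_\Lambda^2/10$. The event in Lemma 7, with $v=1$ and $L=\Lambda$, then has probability at least $0.25$. This is a contradiction.

Hence $R_*(K)\ge\tau^2D^2/(6400d)\gtrsim\sigma^2h^2/d$. ∎

**Proof of Theorem 11.** Lemma 9 bounds the price by a constant times $1+h\Lambda$ when $h\le1$, and by a constant times $\max\{\Lambda/h,\sqrt{h/\Lambda}\}$ when $h\ge1$. This is $\lesssim\psi(h)$ for $h<800^2\Lambda$. For larger $h$, Lemma 10 adds the bound $d/h$, so the price is again $\lesssim\psi(h)$. Theorems 2 and 5 supply the matching sets.

For the last claim, note that $\min\{h\Lambda,\Lambda/h\}\le\Lambda$, with equality at $h=1$. Also,
$$\min\{\sqrt{h/\Lambda},\ d/h\}\le(h/\Lambda)^{1/3}(d/h)^{1/3}=(d/\Lambda)^{1/3},$$
with equality at $h=d^{2/3}\Lambda^{1/3}$. This value of $h$ is admissible when $\Lambda\le d$. When $\Lambda>d$, the term $\Lambda$ dominates. ∎

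### A.3 Proofs from Section 4

**Proof of Theorem 12.** We first find an integer $s\in[1,d]$ and $t>0$ such that
$$st^p\le B^p,\qquad t^2\le\sigma^2\log(ed/s),\tag{8}$$
and $R_G(K)\lesssim st^2$. For $p\ge2$, take $s=d$ and $t=\min\{Bd^{-1/p},\sigma\}$, and use the better of the zero and identity estimators.

For $p<2$, put $a_s=B^2s^{1-2/p}$ and $b_s=\sigma^2s\log(ed/s)$. The tail sum in (F4) is at most $a_{s+1}$, and it vanishes when $s=d$. Evaluate (F4) at the largest $s$ with $b_s\le a_s$, or at $s=0$ if there is none. This gives
$$R_G(K)\lesssim\sigma^2+\max_{1\le s\le d}\min\{a_s,b_s\}.$$
The term $\sigma^2$ can be dropped, because $a_1=B^2\ge R_G(K)\ge\sigma^2$ and $b_1\ge\sigma^2$. Take the maximizing $s$ and put $t^2=\min\{a_s,b_s\}/s$.

Next we arrange that $t^2\le\sigma^2\Lambda$. If this fails, then $p<2$ and $\ell:=\log(ed/s)>\Lambda$. Replace $t$ by $t'=\sigma\sqrt\Lambda$ and $s$ by $s'=\lfloor s(t/t')^p\rfloor\le s\ell/\Lambda$. Then
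$$\log(ed/s')\ge\ell-\log(\ell/\Lambda)\ge\Lambda,$$
so $s'\le d$ and (8) still holds. The product $st^2$ decreases by a factor of at most $2(\ell/\Lambda)^{1-p/2}$. In either case we now have $t^2\le\sigma^2\Lambda\lesssim st^2$, and it remains to prove $R_*(K)\gtrsim st^2$.

By (8), $K$ contains a product of $s$ copies of the $L_1$ ball of radius $t$ in dimension $n=\lfloor d/s\rfloor$. Since $t^2\lesssim\sigma^2\log(2n)$, each copy carries a prior with Gaussian Bayes risk $\gtrsim t^2$. This follows from Fano's inequality on suitably shrunk vertices, or from a two-point bound when $n$ is bounded.

A product of $k=\min\{s,\lfloor\sigma^2\Lambda/t^2\rfloor\}$ copies therefore has $R_G\asymp kt^2\asymp\sigma^2\Lambda$. By Lemma 9, it carries a prior under which every private mechanism has average risk $\gtrsim kt^2$.

Put independent copies of this prior on $\lfloor s/k\rfloor$ disjoint groups of coordinates, and set the other coordinates to zero. Once the other groups are fixed, a private mechanism on $K$ is private on each single group. Summing the errors over the groups gives $R_*(K)\gtrsim\lfloor s/k\rfloor kt^2\gtrsim st^2$. ∎
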